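\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\mil}{\ensuremath{\mathbf{M}^{\rightarrow}}}
\newcommand{\ipl}{\ensuremath{\mathbf{Int}}}
\newcommand{\lj}{\ensuremath{\mathbf{LJ}^{\rightarrow}}}
\newcommand{\lmt}{\ensuremath{\mathbf{LMT}^{\rightarrow}}}
\newcommand{\Refute}{\mathrm{Refute}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Proof Search for Minimal Implicational Logic in Linear Space,
with Sharp Bounds on Proof Height and Counter-model Size}
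\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santos, Vieira and Haeusler bounded by $|\alpha|^3\,2^{|\alpha|+1}$ the height of
the proofs found by their search procedure in \lmt, a sequent calculus for Minimal
Implicational Logic (\mil). We give a different deterministic procedure, which
produces either an \lmt\ proof of height at most $|\alpha|-1$ or a Kripke
counter-model. Apart from its input and output, it uses only $O(|\alpha|)$ bits.
For \mil, this removes the logarithmic factor from Hudelmaier's 1993 space bound.
The procedure also meets two worst-case bounds that we determine exactly.
Tautologies with $n\ge5$ arrows have cut-free proofs of height at most $2n-3$ in
Gentzen's own rules. Non-tautologies whose negative implications have $m$ compound
antecedents have counter-models with at most $t(m)$ worlds, for an explicit
function $t(m)=\Theta(3^{m/3})$.
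\end{abstract}

%======================================================================
\section{Introduction}
%======================================================================

Minimal Implicational Logic (\mil) is the part of Intuitionistic Propositional
Logic (\ipl) whose only connective is $\to$. Its decision problem is already
PSPACE-complete \citep{statman}. It is therefore the simplest setting in which to
ask how high intuitionistic proofs must be, how large counter-models must be, and
how much memory it takes to find them.

\citet{santos} study a procedure that returns either a proof in their calculus
\lmt\ or a counter-model. Their main theorem bounds the height of the generated
proofs of $\alpha$ by $|\alpha|\cdot2^{|\alpha|+1+2\log_2|\alpha|}$, where
$|\alpha|$ counts occurrences of atoms and connectives. The search terminates
because it is stopped at that height. They leave a precise bound for termination
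and smaller counter-models as future work.

We address both questions, and the question of memory, with a single procedure.
Let $n$ be the number of arrows in $\alpha$, so that $|\alpha|=2n+1$. Let $m$ be
the number of distinct non-atomic formulas $\beta$ such that some $\beta\to\gamma$
occurs negatively in $\alpha$. Define
\[
h(n)=\begin{cases}n&\text{if }n\le4,\\ 2n-3&\text{if }n\ge5,\end{cases}
\qquad
t(0)=1,\quad t(m)=1+\max_{1\le k\le m}k\,t(m-k).
\]

\begin{theorem}\label{thm:main}
There is a deterministic procedure, with read-only input and write-only output,
that takes an implicational formula $\alpha$, uses $O(|\alpha|)$ bits of work
space and $2^{O(|\alpha|)}$ steps, and prints the following.
\begin{enumerate}[(i)]
\item If $\alpha$ is a tautology: a cut-free proof in Gentzen's calculus \lj\ of
height at most $h(n)$, and an \lmt\ proof of height at most $|\alpha|-1$ that does
not use the restart rule.
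\item Otherwise: a tree counter-model with at most
$t(m)<4\cdot3^{m/3}\le4\cdot3^{|\alpha|/12}$ worlds.
\end{enumerate}
\end{theorem}

The bounds $h(n)$ and $t(m)$ are optimal for every $n\ge1$ and every $m\ge0$, and
the bound for \lmt\ is within one inference of optimal
(Theorems~\ref{thm:lj}, \ref{thm:lmt} and~\ref{thm:model}). The space bound is
optimal up to a constant factor if the Exponential Time Hypothesis holds
(Proposition~\ref{prop:eth}).

We keep the rules of \lmt\ but replace the strategy of Santos et al., so we make
no claim about the trees that their strategy builds. Our strategy never withdraws
an inference, but it chooses left inferences with the help of a derivability test,
which is an exhaustive search. The time and space in Theorem~\ref{thm:main}
include all these tests. Performing them in linear space is our main step.

Section~\ref{sec:logic} fixes the notation and Section~\ref{sec:related} reviews
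earlier bounds. Section~\ref{sec:height} determines the height of proofs.
Section~\ref{sec:search} presents the derivability test, its termination,
soundness and completeness, and the generation of counter-models.
Section~\ref{sec:conclusion} lists open problems.

%======================================================================
\section{Minimal Implicational Logic}\label{sec:logic}
%======================================================================

Formulas are built from atoms by $\to$, which associates to the right. Every
formula has a unique form $\varphi=\varphi_1\to\dots\to\varphi_k\to p$ with
$k\ge0$ and $p$ atomic. Its \emph{body}, \emph{head} and \emph{arity} are
$\bd(\varphi)=\{\varphi_1,\dots,\varphi_k\}$, $\hd(\varphi)=p$ and
$\ar(\varphi)=k$.

We write $\Gamma\vdash\varphi$ for derivability in Natural Deduction, with
introduction and elimination of $\to$. We use the Subformula Principle
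\citep{prawitz}: if $\Gamma\vdash\varphi$, then some derivation of $\varphi$ from
$\Gamma$ contains only subformulas of members of $\Gamma\cup\{\varphi\}$.

A \emph{Kripke model} is a poset of worlds with a monotone assignment of sets of
atoms to worlds. A world forces the atoms assigned to it. It forces
$\beta\to\gamma$ if every world above or equal to it that forces $\beta$ also
forces $\gamma$. Forcing persists upwards, and $\vdash$ is sound and complete for
this semantics. A \emph{counter-model} of $\alpha$ is a model in which some world
does not force $\alpha$.

Throughout, $\alpha$ is the input formula and $S$ is the set of its subformulas,
ordered by first occurrence. The occurrence $\alpha$ itself is \emph{positive}.
The consequent of an implication has the polarity of that implication, and the
antecedent has the opposite polarity. A formula is called positive or
\emph{negative} if it has an occurrence of that polarity; it may be both. Let
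$\mathcal N$ be the set of negative implications, and let $\mathcal G$ be the set
of their non-atomic antecedents. Thus $m=|\mathcal G|$. For
$e=(\beta\to\gamma)\in\mathcal N$, put $k_e=\ar(\beta)$. Then
\begin{equation}\label{eq:count}
\ar(\alpha)+\sum_{e\in\mathcal N}(1+k_e)\le n .
\end{equation}
To see this, choose one negative occurrence of each $e$. The left side counts the
main arrows of these occurrences, which are negative, and the arrows on the
rightmost paths of $\alpha$ and of their antecedents, which are positive. These
paths are pairwise disjoint. In particular, $m\le n/2<|\alpha|/4$.

\begin{definition}
A set $T\subseteq S$ is \emph{maximal for} $v\in S$ if $T\nvdash v$ and
$T\cup\{y\}\vdash v$ for every $y\in S\setminus T$. We write $M(T)$ for the set of
all $v\in S$ for which $T$ is maximal.
\end{definition}

Every subset of $S$ that does not derive $v$ extends to a set maximal for $v$: run
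through $S$ in order, and add each formula whose addition leaves $v$ underivable.
We call the result the \emph{greedy extension} for $v$.

\begin{lemma}\label{lem:max}
Let $v\in M(T)$. Then $T$ contains every member of $S$ that it derives,
$\bd(v)\subseteq T$, and $\hd(v)\notin T$.
\end{lemma}

\begin{proof}
Let $y\in S\setminus T$, so that $T\cup\{y\}\vdash v$. If $T\vdash y$, then
$T\vdash v$. If $y\in\bd(v)$, then $T\cup\bd(v)\vdash\hd(v)$, and again
$T\vdash v$. Both cases are therefore impossible. The last claim follows from
$\hd(v)\vdash v$.
\end{proof}

Space means the number of bits on the work tapes of a deterministic Turing
machine. The input is fully parenthesized, and its atoms are named by binary
numbers not exceeding $|\alpha|$.

%======================================================================
\section{Related Work}\label{sec:related}
%======================================================================

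The exponential bound of \citet{santos} is not the best one known for the height
of proofs. Hypotheses only accumulate along a branch, so deleting repeated
sequents gives a quadratic bound. This is the argument behind the
Wajsberg--Ben-Yelles algorithm; see \citet{schubert}. \citet{buss} prove a
quadratic bound for Gentzen's calculus for \ipl, and show it to be optimal there.
Linear height is known for calculi with other rules, such as those of
\citet{hudelmaier} and \citet{ferrari}. The former rewrites nested implications
using fresh atoms, and the latter adds a third component to sequents. We obtain
linear height for \mil\ without changing Gentzen's rules, and we find its exact
value. \citet{corsi} give a terminating calculus that needs no backtracking.

\citet{hudelmaier} decides \ipl\ in space $O(|\alpha|\log|\alpha|)$. To our
knowledge, this has remained the best bound in terms of $|\alpha|$, even for \mil.
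Linear height does not by itself remove the logarithm, because a search must
remember which formula it selected at each step of the branch.
\citet{hemaspaandra} removed the corresponding factor for the modal logic
$\mathbf K$. There, passing to a successor world lowers the modal depth of the
formulas to be considered, whereas intuitionistic hypotheses persist.

For counter-models, filtration gives at most $2^{|S|}$ worlds. \citet{svejdar}
bounds the depth of counter-models, and \citet{ferrari} construct counter-models
of minimal depth. We know of no earlier exact bound on the number of worlds.

Several of our tools are standard. Lemma~\ref{lem:eligible} adds a new root to a
model, as in the completeness arguments of \citet{pinto} and \citet{svejdar}. Sets
maximal for a formula are the syntactic form of the maximal points of
\citet{fine}. The formulas that force a tree in Theorem~\ref{thm:model} follow the
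pattern of \citet{ladner}. The rate $3^{m/3}$ comes from maximizing a product with
a given sum, as in \citet{moon}.

%======================================================================
\section{The Height of Proofs in \mil}\label{sec:height}
%======================================================================

The cut-free calculus \lj\ has the axioms $\Gamma,\varphi\Rightarrow\varphi$ and
the rules
\[
\frac{\Gamma,\beta\Rightarrow\gamma}{\Gamma\Rightarrow\beta\to\gamma}
\;(\text{right})
\qquad\qquad
\frac{\Gamma\Rightarrow\beta\qquad\Gamma,\gamma\Rightarrow\varphi}
     {\Gamma\Rightarrow\varphi}
\;(\text{left, where }\beta\to\gamma\in\Gamma).
\]
The \emph{height} of a proof is the largest number of inferences on a branch,
axioms not counted. The \emph{context} $\Gamma$ is a set. Explicit weakening,
contraction and exchange would not lower heights, since they can be deleted by
carrying all hypotheses upwards.

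\subsection{A Proof Search Strategy}

\begin{definition}
An implication $\beta\to\gamma\in\Gamma$ is \emph{eligible} in $\Gamma$ if all of
the following hold:
\begin{enumerate}[(a)]
\item $\gamma\notin\Gamma$;
\item $\Gamma\vdash\beta$;
\item $\hd(\beta)\in\Gamma$ or $\bd(\beta)\not\subseteq\Gamma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:eligible}
If $\Gamma\vdash q$ for an atom $q\notin\Gamma$, then some implication is eligible
in $\Gamma$.
\end{lemma}

\begin{proof}
Suppose that none is. Take the canonical model whose worlds are the deductively
closed sets containing $\Gamma$, ordered by inclusion. Each of these worlds forces
exactly its members. Add a new least world $w$, and assign to it the atoms that
belong to $\Gamma$. We show by induction on formulas that $w$ forces every member
of $\Gamma$. Since $w$ does not force $q$, this contradicts soundness.

Atoms are immediate. An implication $\beta\to\gamma\in\Gamma$ holds at all old
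worlds, so it suffices to show that $w$ forces $\gamma$ or does not force $\beta$.
If (a) fails, then $w$ forces $\gamma$ by induction. If (b) fails, then the
deductive closure of $\Gamma$ does not force $\beta$, so neither does $w$. If (c)
fails, then $w$ forces $\bd(\beta)$ by induction and does not force $\hd(\beta)$.
Hence it does not force $\beta$.
\end{proof}

The strategy $\mathcal E$ starts from $\Rightarrow\alpha$, for a tautology
$\alpha$, and treats a sequent $\Gamma\Rightarrow\varphi$ as follows.
\begin{enumerate}
\item If $\varphi$ is an implication, apply the right rule.
\item If $\varphi$ is an atom in $\Gamma$, close the branch.
\item Otherwise, apply the left rule to the first implication eligible in
$\Gamma$.
\end{enumerate}
By (b), every sequent reached is valid, so Lemma~\ref{lem:eligible} shows that
step~3 is always possible. Succedents are positive and contexts consist of
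negative formulas. Hence step~3 always selects a member of $\mathcal N$.

\subsection{Upper and Lower Bounds for \lj\ and \lmt}

\begin{lemma}\label{lem:branch}
Every branch generated by $\mathcal E$ is finite. If it has $\ell$ inferences, and
its left inferences have $u$ distinct principal formulas, then $\ell\le h(n)$ and
$\ell+u+1\le2n$.
\end{lemma}

\begin{proof}
Read the branch from the root upwards. A \emph{use} of $e=\beta\to\gamma$ is a
left inference on $e$. Its \emph{cost} counts that inference and the right
inferences immediately following it. Thus $\ell$ is $\ar(\alpha)$ plus the sum of
the costs. There are three kinds of uses.
\begin{itemize}
\item A \emph{passing} use continues to the right premise, at cost $1$. By (a),
$e$ is never used again.
\item A \emph{closing} use continues to the left premise, and
$\hd(\beta)\in\Gamma$. It costs $1+k_e$, and the branch then ends.
\item An \emph{opening} use continues to the left premise, and
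$\hd(\beta)\notin\Gamma$. It costs $1+k_e$, and $k_e\ge1$ by (c). Afterwards
$\bd(\beta)$ lies in the context, so $e$ has no further opening use.
\end{itemize}
Each $e$ is therefore used at most twice, and the branch is finite. If $e$ is used
twice, the first use is opening and the second is not. By \eqref{eq:count},
$\ar(\alpha)$ and the costs of all first uses add up to at most $n$. Also
$\ar(\alpha)\ge1$, because $\alpha$ is a tautology.

Let $D$ be the set of formulas used twice. If $D=\emptyset$, then $\ell\le n$ and
$u\le n-1$, and we are done. Assume that $D\ne\emptyset$, and let $x$ be the total
cost of the second uses. At most one of them is closing, and $k_e\ge1$ for all
$e\in D$. Hence
\begin{equation}\label{eq:second}
x\le1+\sum_{e\in D}k_e .
\end{equation}

Let $f=\beta\to\gamma$ be the principal formula of the last opening use. Every
later left inference has succedent $\hd(\beta)$. This atom is not in the context
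there, since step~2 did not apply, while $\bd(\beta)$ is contained in it. So (c)
fails for $f$, and $f\notin D$. It follows that $u\ge2$. Since $k_f\ge1$,
\eqref{eq:count} and \eqref{eq:second} give
\[
n\;\ge\;1+u+\sum_{e\in D}k_e+1\;\ge\;u+x+1 .
\]
The first inequality shows that $n\ge5$. The second gives
$\ell\le n+x\le2n-u-1\le2n-3$, which proves both claims.
\end{proof}

\begin{theorem}\label{thm:lj}
For every tautology with $n$ arrows, $\mathcal E$ generates an \lj\ proof of
height at most $h(n)$. For every $n\ge1$, some tautology with $n$ arrows has no
\lj\ proof of smaller height.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:branch}. The formula
$p_1\to\dots\to p_n\to p_1$ needs $n$ right inferences, which settles $n\le4$. For
$n=k+5$ with $k\ge0$, take atoms $a,b,c$ and put
\[
P=(a\to b)\to a,\quad \varepsilon_0=P\to a,\quad
\varepsilon_{j+1}=c\to\varepsilon_j,\quad
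H=\varepsilon_k\to b,\quad \alpha_k=H\to b .
\]
The formula $\alpha_0$ is the running example of \citet{santos}, who take it from
Dowek and Jiang. The formula $\alpha_k$ has $k+5$ arrows. Since
$a\vdash\varepsilon_k$, we have $H\vdash a\to b$, and so $H,P\vdash a$. Hence
$H\vdash\varepsilon_k$ and $H\vdash b$. Thus $\alpha_k$ is a tautology.

In any proof of $\alpha_k$, follow the left premise of every left inference. On
this branch, contexts are contained in $\{H,P,a,c\}$, and succedents belong to
$\{\alpha_k,a,b,a\to b,\varepsilon_0,\dots,\varepsilon_k\}$. The branch must
therefore end in an axiom on $a$.

Call a left inference on $H$, followed immediately by $k+1$ right inferences, a
\emph{run}. The succedent can be $a$ only at the end of a run, and $P$ can enter
the context only there. The atom $a$ can enter the context only by a left
inference on $P$ followed by a right inference, after which the succedent is $b$.
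So the branch contains, in this order, the initial right inference, a run, these
two inferences, and another run. Its length is at least
$1+(k+2)+2+(k+2)=2n-3$.
\end{proof}

We now recall \lmt. Its sequents have the form
$\{\Phi\},\Upsilon,\Gamma\Rightarrow[\Sigma],\varphi$. Here $\Phi$ is the set of
\emph{focused} formulas, $\Upsilon$ is a bag of formulas labeled by atoms,
$\Gamma$ is a bag of formulas, and $\Sigma$ is a list of atoms. A proof of
$\alpha$ ends in $\{\}\Rightarrow[\,],\alpha$. A sequent is an axiom if $\varphi$
is an atom in $\Phi$. Read upwards, the \emph{focus} rule copies a member of
$\Gamma$ into $\Phi$, and the right rule acts on $\Gamma$ and $\varphi$ as in \lj.
For $\beta\to\gamma\in\Phi$ and an atom $q$, the left rule is
\[
\frac{\{\Phi\},\Upsilon,\Gamma^q,\Gamma\Rightarrow[\Sigma,q],\beta
      \qquad
      \{\Phi\},\Upsilon,\Gamma,\gamma\Rightarrow[\Sigma],q}
     {\{\Phi\},\Upsilon,\Gamma\Rightarrow[\Sigma],q},
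\]
where $\Gamma^q$ is a copy of $\Gamma$ labeled by $q$. Of the remaining rule,
\emph{restart}, we need only that it requires $\Sigma$ to be nonempty.

\begin{theorem}\label{thm:lmt}
Every tautology $\alpha$ has an \lmt\ proof without restart of height at most
$|\alpha|-1$. For every $n\ge2$, some tautology $\alpha$ with $n$ arrows needs
height at least $|\alpha|-2$, even if restart is allowed.
\end{theorem}

\begin{proof}
In the proof generated by $\mathcal E$, axioms and left inferences have atomic
succedents. Copy this proof into \lmt\ from the root upwards. Before each left
inference, focus its principal formula unless it is already focused. Before each
axiom, focus its atom. Focused formulas remain focused, and $\Upsilon$ and
$\Sigma$ impose no conditions on these inferences. A branch now has at most
$\ell+u+1\le2n=|\alpha|-1$ inferences, by Lemma~\ref{lem:branch}.

For the lower bound, put $\delta_0=b$ and $\delta_{j+1}=a\to\delta_j$. The
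tautology $a\to\delta_k\to b$ has $n=k+2$ arrows. In any proof of it, follow the
right premises. Then $\Sigma$ stays empty, so there is no restart. The branch
contains two right inferences. Before $b$ can be focused, each of
$\delta_k,\dots,\delta_1$ must be focused and then used in a left inference. This
makes at least $2+2k+1=|\alpha|-2$ inferences.
\end{proof}

The strategy $\mathcal E$ has to test condition (b). Some expensive step of this
kind is needed unless $\mathrm{NP}=\mathrm{PSPACE}$. Indeed, suppose that an \lj\
strategy chose each inference from the current branch in polynomial time, and
proved all tautologies within polynomial height. A branch that gets stuck or
exceeds that height would then be a short certificate for a non-tautology.

%======================================================================
\section{Proof Search in Linear Space}\label{sec:search}
%======================================================================

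Fix $\Gamma\subseteq S$ and put $s=|S|$. We show how to test $\Gamma\vdash v$, for
$v\in S$, in space $O(s+\log|\alpha|)$. The idea is to refute a whole connected
set of formulas in each recursive call. Nested calls use disjoint sets. A
connected set can be described, starting from one of its vertices, by a number of
bits proportional to the number of edges it meets. In a graph with $O(s)$ edges,
the whole recursion stack then takes $O(s)$ bits.

\subsection{A Refutation Strategy}

Let $G$ be the simple undirected graph on $S$ in which, for each
$\beta\to\gamma\in S$, the vertex $\gamma$ is joined to $\beta\to\gamma$ and, if
$\beta\ne\gamma$, to $\beta$. It has at most $2s$ edges. For $U\subseteq S$, put
\[
\ant(U)=\{\beta:\ \beta\to\gamma\in U\text{ for some }\gamma\}.
\]

\begin{definition}\label{def:refute}
For $U\subseteq S$ and $v\in S\setminus U$, the call $\Refute(U,v)$ runs through
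the sets $X\subseteq S\setminus U$ that contain $v$ and induce a connected
subgraph of $G$. It takes them in the lexicographic order of their characteristic
vectors, and does the following for each $X$.
\begin{enumerate}
\item Call $\Refute(U\cup X,x)$, in order, for every $x\in S\setminus(U\cup X)$
that has a neighbor in $X$. Let $Y$ consist of $X$ and those $x$ for which the
call succeeds.
\item Stop with success if the following conditions hold.
\begin{itemize}
\item[(R1)] $X$ is disjoint from $\Gamma\cup\ant(U\cup X)$.
\item[(R2)] If $\beta\to\gamma\in X$, then $\gamma\in Y$.
\item[(R3)] If $\beta\to\gamma\in S$ and $\gamma\in X$, then $\beta\in Y$ or
$\beta\to\gamma\in Y$.
\end{itemize}
\end{enumerate}
The call fails if no $X$ leads to success.
\end{definition}

\subsection{Termination}

\begin{lemma}\label{lem:space}
The call $\Refute(\emptyset,v)$ terminates and can be executed in space
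$O(s+\log|\alpha|)$.
\end{lemma}

\begin{proof}
The first argument grows strictly in each recursive call, which gives termination.

By counting parentheses and comparing substrings of the input, we can find the
$i$th member of $S$, and the indices of its immediate subformulas, in space
$O(\log|\alpha|)$. So $G$ need not be stored. Subsets of $S$ are handled as
vectors of $s$ bits.

Let $\vol(X)$ be the sum of the degrees in $G$ of the members of $X$. Given
$v\in X$, encode a connected set $X$ as follows. Initially only $v$ is
\emph{discovered}. Repeatedly take the first discovered vertex that has not been
processed. Write one bit for each of its neighbors, in order, telling whether that
neighbor lies in $X$. Declare the neighbors in $X$ discovered and the vertex
processed. Since $X$ is connected, exactly its members are processed, and the code
has $\vol(X)$ bits. The same loop recovers $X$ from $v$ and the code, using two
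bit vectors.

At any moment, the active calls have current sets $X_1,\dots,X_r$. The $i$th call
has first argument $X_1\cup\dots\cup X_{i-1}$ and some second argument
$v_i\in X_i$. We store $\Gamma$ and $v_1$ once. The stack frame of the $i$th call
contains only two strings, each followed by a separator:
\begin{itemize}
\item the code of $X_i$ relative to $v_i$;
\item the results, one bit each, of the calls already completed in step~1 for
$X_i$.
\end{itemize}
The second string has at most $\vol(X_i)$ bits. The sets $X_i$ are nonempty and
pairwise disjoint, so the number of symbols on the stack is at most
\[
\sum_{i=1}^r\bigl(2\vol(X_i)+2\bigr)\le2\vol(S)+2s\le10s .
\]

The state of the top call is recovered by reading the stack from the bottom. From
$v_i$ and the code we obtain $X_i$, and add it to the union of the earlier sets.
If the frame holds $j$ results and a call is pending, then $v_{i+1}$ is the
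$(j+1)$st vertex outside that union with a neighbor in $X_i$. Only the current
vertex, the current set and the union are kept during this scan.

With this state in hand, a constant number of bit vectors and counters suffice to
start a call, to compute $Y$ and test (R1)--(R3), to replace the top set by the
next candidate, or to remove the top frame and append its result to the frame
below. This scratch space is shared by all calls.
\end{proof}

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
If $\Refute(U,v)$ succeeds, then $\Gamma\cup\ant(U)\nvdash v$.
\end{lemma}

\begin{proof}
We use induction on $|S\setminus U|$. Let $X$ and $Y$ lead to success, and put
$\Gamma'=\Gamma\cup\ant(U\cup X)$. Since $v\in Y$, it suffices to show that
$\Gamma'$ derives no member of $Y$. Suppose otherwise. By the Subformula
Principle, there is a derivation with all formulas in $S$, open assumptions in
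$\Gamma'$, and conclusion in $Y$. Take one of least size. By the induction
hypothesis, $\Gamma'$ derives no member of $Y\setminus X$, so the conclusion lies
in $X$. By (R1), the derivation is not a single assumption.

Suppose that it ends by introducing $\beta\to\gamma$. Then
$\beta\in\ant(X)\subseteq\Gamma'$, so the subderivation of $\gamma$ also has all
its open assumptions in $\Gamma'$. By (R2), $\gamma\in Y$, contrary to minimality.

Suppose that it ends by inferring $\gamma$ from $\beta$ and $\beta\to\gamma$. By
(R3), one of the two subderivations has its conclusion in $Y$, again contrary to
minimality.
\end{proof}

\subsection{Completeness}

The converse is proved under a stronger hypothesis, in which $U$ itself is added
to the assumptions. This is what allows nested calls to use disjoint sets.

\begin{lemma}\label{lem:complete}
If $\Gamma\cup\ant(U)\cup U\nvdash v$, then $\Refute(U,v)$ succeeds.
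\end{lemma}

\begin{proof}
We use induction on $|S\setminus U|$. Extend $\Gamma\cup\ant(U)\cup U$ to a set
$T$ maximal for $v$. Let $X$ be the connected component of $v$ in the subgraph of
$G$ induced by $M(T)$. Then $X$ is disjoint from $T$, and hence from $U$, so it is
one of the candidates of the call. We show that it satisfies (R1)--(R3). By
Lemma~\ref{lem:max}, $\ant(X)\subseteq T$. Therefore
\begin{equation}\label{eq:inT}
\Gamma\cup\ant(U\cup X)\cup U\subseteq T,
\end{equation}
which gives (R1).

We claim that $\Refute(U\cup X,x)$ succeeds for every $x\in S$ outside
$T\cup M(T)$. By Lemma~\ref{lem:max}, $T\nvdash x$. As $x\notin M(T)$, there is
$y\in S\setminus T$ with $T\cup\{y\}\nvdash x$. But $T\cup\{y\}$ derives every
member of $X$, because $X\subseteq M(T)$. Hence $T\cup X\nvdash x$. The claim now
follows from \eqref{eq:inT} and the induction hypothesis.

A vertex outside $X$ with a neighbor in $X$ is outside $M(T)$, since $X$ is a
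component. Consequently,
\begin{equation}\label{eq:inY}
\text{if $x\notin T$, and $x$ lies in $X$ or has a neighbor in $X$, then $x\in Y$.}
\end{equation}
If $\beta\to\gamma\in X$, then $\gamma\notin T$, for otherwise
$T\vdash\beta\to\gamma$. So \eqref{eq:inY} gives (R2). If $\beta\to\gamma\in S$
and $\gamma\in X$, then one of $\beta$ and $\beta\to\gamma$ is outside $T$, for
otherwise $T\vdash\gamma$. That formula is equal or adjacent to $\gamma$, so
\eqref{eq:inY} gives (R3).
\end{proof}

\begin{theorem}\label{thm:space}
Given an implicational formula $\alpha$ with $s$ distinct subformulas, a set
$\Gamma\subseteq S$ and $v\in S$, one can decide whether $\Gamma\vdash v$ in
deterministic space $O(s+\log|\alpha|)$. In particular, \mil\ is decidable in
space $O(|\alpha|)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, $\Refute(\emptyset,v)$ succeeds
exactly when $\Gamma\nvdash v$. Apply Lemma~\ref{lem:space}.
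\end{proof}

The Exponential Time Hypothesis implies that satisfiability of 3-CNFs with $N$
variables and $K$ clauses cannot be decided in time $2^{o(N+K)}$ \citep{ipz}.

\begin{proposition}\label{prop:eth}
Under this hypothesis, \mil\ is not decidable in space $o(|\alpha|)$.
\end{proposition}

\begin{proof}
Given a 3-CNF, regard its literals $x_i,\bar x_i$ as distinct atoms, and let $q$
be a new atom. Let $\alpha$ have head $q$ and a body consisting of
$(x_i\to q)\to(\bar x_i\to q)\to q$ for each variable and
$\bar l_1\to\bar l_2\to\bar l_3\to q$ for each clause $l_1\lor l_2\lor l_3$. Then
$|\alpha|=O(N+K)$. A satisfying assignment, with $q$ false, is a one-world
counter-model of $\alpha$. If there is no satisfying assignment, every choice of
one literal per variable derives $q$ by a formula of the second kind. The formulas
of the first kind then discharge the literals one variable at a time, so $\alpha$
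is a tautology. Finally, a decision procedure in space $o(|\alpha|)$ runs in time
$2^{o(|\alpha|)}$.
\end{proof}

\subsection{Counter-model Generation}

Suppose that $\nvdash\alpha$. We build a tree whose nodes are labeled by subsets
of $S$, each maximal for some formula. The root is labeled by the greedy extension
of $\emptyset$ for $\alpha$. At a node labeled $T$, put
\[
\mathcal O(T)=\mathcal G\setminus(T\cup M(T)).
\]
For $g\in\mathcal O(T)$, let $T_g$ be the greedy extension of $T$ for $g$. It
exists by Lemma~\ref{lem:max}, and it strictly contains $T$ because
$g\notin M(T)$. Call $K\subseteq\mathcal O(T)$ a \emph{cover} if each member of
$\mathcal O(T)$ is missing from $T_g$ for some $g\in K$. The set $\mathcal O(T)$
is itself a cover. Run through it in order, deleting each element whose removal
leaves a cover. This yields an inclusion-minimal cover $K$. Give the node one
child labeled $T_g$ for each $g\in K$. To obtain a Kripke model, assign to each
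node the atoms in its label.

\begin{theorem}\label{thm:model}
This tree is a counter-model of $\alpha$ with at most $t(m)$ worlds. For every
$m\ge0$, some non-tautology with parameter $m$ has no counter-model, of any shape,
with fewer than $t(m)$ worlds. Moreover,
$3^{\lfloor m/3\rfloor}\le t(m)<4\cdot3^{m/3}$.
\end{theorem}

\begin{proof}
\textbf{Size.} Consider a node $T$ with $k=|K|\ge1$ children, and let $g\in K$.
Since $T_g\supsetneq T$, Lemma~\ref{lem:max} gives $M(T)\subseteq T_g$. Hence
$\mathcal O(T_g)\subseteq\mathcal O(T)$. By minimality of $K$, each $g'\in K$ has
a private member of $\mathcal O(T)$, which is missing from $T_{g'}$ and belongs to
the labels of all other children. The $k-1$ private formulas for $g'\ne g$ are
distinct and lie in $T_g$. The formula $g$ lies in $M(T_g)$, and so differs from
them. None of these $k$ formulas is in $\mathcal O(T_g)$. Thus
\begin{equation}\label{eq:drop}
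|\mathcal O(T_g)|\le|\mathcal O(T)|-k .
\end{equation}
As $t$ is increasing, induction shows that the subtree at $T$ has at most
$t(|\mathcal O(T)|)\le t(m)$ nodes.

\textbf{Correctness.} We prove the following for all nodes, where $T$ is the label
of the node, by simultaneous induction on $\varphi$.
\begin{enumerate}[(1)]
\item If $\varphi\in T$ is negative, then the node forces $\varphi$.
\item If $\varphi\notin T$ is an atom or a member of $\mathcal G$, then the node
does not force $\varphi$.
\end{enumerate}
Both are clear for atoms. For (1), let $\varphi=\beta\to\gamma$, and suppose that
a node above or equal to the given one, labeled $T'$, forces $\beta$. Then
$\beta\in T'$ by (2), so $\gamma\in T'$ by Lemma~\ref{lem:max}. As $\gamma$ is
negative, that node forces $\gamma$.

For (2), let $\varphi\in\mathcal G$, and use a secondary induction on the height
of the subtree at the node. If $\varphi\in M(T)$, then $\bd(\varphi)\subseteq T$
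and $\hd(\varphi)\notin T$. Since $\varphi$ is positive, the members of
$\bd(\varphi)$ are negative, and they are forced by (1). Hence $\varphi$ is not
forced. Otherwise $\varphi\in\mathcal O(T)$, so $\varphi$ is missing from the
label of some child. That child does not force $\varphi$, and therefore neither
does the node.

The argument for $\varphi\in M(T)$ also applies to $\alpha$ at the root. So the
root does not force $\alpha$.

\textbf{The function $t$.} Unfolding its definition, $t(m)$ is the maximum of
\begin{equation}\label{eq:tree}
1+k_1+k_1k_2+\dots+k_1k_2\cdots k_r
\end{equation}
over all sequences of positive integers with $k_1+\dots+k_r=m$. We have
$k\le3^{k/3}$ for positive integers $k$, and the partial sums of the $k_i$ are
distinct. Hence $t(m)\le\sum_{j=0}^m3^{j/3}<4\cdot3^{m/3}$. Taking
$\lfloor m/3\rfloor$ of the $k_i$ equal to $3$ gives the lower estimate.

\textbf{Optimality.} Choose $k_1,\dots,k_r$ attaining the maximum. Take atoms
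$q_0,\dots,q_r$, and atoms $a_{ij}$ for $1\le i\le r$ and $1\le j\le k_i$. Let
$\theta$ have head $q_0$ and a body consisting of all formulas
\begin{align}
&(a_{ij}\to q_i)\to q_{i-1},\label{eq:h1}\\
&a_{ij}\to q_l &&(0\le l<i),\label{eq:h2}\\
&a_{ij}\to a_{ij'}\to q_l &&(j\ne j',\ 0\le l\le r).\label{eq:h3}
\end{align}
For $\theta$, the set $\mathcal G$ consists of the $m$ formulas $a_{ij}\to q_i$.

Consider the sequences $\sigma=(j_1,\dots,j_l)$ with $0\le l\le r$ and
$1\le j_i\le k_i$, ordered by extension. By \eqref{eq:tree}, there are $t(m)$ of
them. Assign to $\sigma$ the atoms $a_{1j_1},\dots,a_{lj_l}$ and
$q_0,\dots,q_{l-1}$. Formulas \eqref{eq:h2} and \eqref{eq:h3} clearly hold
everywhere. So does \eqref{eq:h1}: a sequence that does not force $q_{i-1}$ has
length less than $i$, and it has an extension of length $i$ that forces $a_{ij}$
but not $q_i$. The empty sequence does not force $q_0$, so $\theta$ is not a
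tautology.

Now take any counter-model of $\theta$. Some world $w_\emptyset$ forces
$\bd(\theta)$ but not $q_0$. Applying \eqref{eq:h1} repeatedly, we find for each
$\sigma=(j_1,\dots,j_l)$ a world $w_\sigma\ge w_\emptyset$ that forces
$a_{1j_1},\dots,a_{lj_l}$ but not $q_l$. Sequences of different lengths receive
different worlds by \eqref{eq:h2}. Different sequences of the same length receive
different worlds by \eqref{eq:h3}. Hence there are at least $t(m)$ worlds.
\end{proof}

We can now assemble the procedure.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First decide whether $\vdash\alpha$, using Theorem~\ref{thm:space}. Every later
derivability test also concerns members of $S$, and reuses the same $O(|\alpha|)$
bits. We print the required tree depth first, storing only the address of the
current node. The data at an address are recomputed from the root whenever they
are needed.

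If $\vdash\alpha$, an address in the proofs of Theorems~\ref{thm:lj}
and~\ref{thm:lmt} has at most $2n$ bits. To follow it, we keep the succedent, the
context and the focused set, the last two as bit vectors, and we find eligible
formulas by derivability tests. The bags and lists of an \lmt\ sequent need not be
stored. They are printed by replaying the branch and listing what each inference
contributes, with one nested replay for a copy $\Gamma^q$.

If $\nvdash\alpha$, an address lists in unary the rank of each successive node
among its siblings. By \eqref{eq:drop}, these ranks add up to at most $m$. Given
$T$, we compute $\mathcal O(T)$, the cover $K$ and the label of a child with a
constant number of bit vectors, recomputing each $T_g$ when it is needed.

In both cases the machine halts and uses $O(|\alpha|)$ bits. It cannot repeat a
configuration, so it takes $2^{O(|\alpha|)}$ steps. The bounds on the output are
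those of Theorems~\ref{thm:lj}, \ref{thm:lmt} and~\ref{thm:model}, together with
$m<|\alpha|/4$.
\end{proof}

\subsection{Other Connectives}

The derivability test extends to \ipl. A logarithmic factor remains only for
disjunctions.

\begin{proposition}\label{prop:int}
Provability in \ipl\ of a formula $\alpha$ over $\to,\land,\lor,\bot$ with $s$
distinct subformulas, $d$ of which are disjunctions, is decidable in space
$O(s+d\log(d+1)+\log|\alpha|)$.
\end{proposition}

\begin{proof}
Prefix $\alpha$ with the hypothesis $\bot\to p$ for each of its atoms $p$, and
treat $\bot$ as an ordinary atom. This standard reduction takes logarithmic space,
changes $s$ by a constant factor, and leaves $d$ unchanged. The Subformula
Principle holds with the Natural Deduction rules for $\land$ and $\lor$
\citep{prawitz}. As in Lemma~\ref{lem:max}, a set $T$ maximal for some formula
contains all members of $S$ that it derives, and it contains $\ant(M(T))$.

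In $G$, also join each conjunction and disjunction to its immediate subformulas.
Let $J$ be the set of disjuncts of the disjunctions in $S$, so that $|J|\le2d$. A
call now runs through pairs $(X,Z)$. We require that
$v\in X\subseteq S\setminus U$, that each component of $X$ contain $v$ or a
disjunction, and that $Z\subseteq J\setminus\Gamma$. The set $\Gamma\cup Z$
replaces $\Gamma$ in (R1) and in all recursive calls. There are two further
conditions.
\begin{itemize}
\item[(R4)] A conjunction in $X$ has a conjunct in $Y$. A conjunction in $S$ with
a conjunct in $X$ lies in $Y$. A disjunction in $X$ has both disjuncts in $Y$.
\item[(R5)] If a disjunction $\delta\in S\setminus X$ has no disjunct in
$\Gamma\cup Z$, then $\delta\notin U$ and $\Refute(U\cup X,\delta)$ succeeds.
\end{itemize}

In the proof of Lemma~\ref{lem:sound}, add $Z$ to $\Gamma'$, and add to $Y$ the
disjunctions tested in (R5). The least derivation again has its conclusion in $X$.
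By (R4), it cannot end with a rule for $\land$ or with an introduction of $\lor$.
Suppose that it ends by eliminating a disjunction $\delta$. If a disjunct of
$\delta$ is in $\Gamma'$, the corresponding minor subderivation is a smaller
derivation of the same conclusion from $\Gamma'$. Otherwise $\delta\in Y$ by (R5),
and the major subderivation contradicts minimality.

In the proof of Lemma~\ref{lem:complete}, let $X$ be the union of the components
of $M(T)$ that contain $v$ or a disjunction, and let $Z=(T\cap J)\setminus\Gamma$.
Since $Z\subseteq T$, the claim in that proof and \eqref{eq:inY} still hold. They
give (R2) and (R3) as before, and (R4) because $T$ is closed under the rules for
$\land$ and introduction of $\lor$ within $S$. A disjunction $\delta$ as in (R5)
has no disjunct in $T$. So each disjunct, together with $T$, derives $v$, and
therefore $\delta\notin T$. Also $\delta\notin M(T)$, because $\delta\notin X$.
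The claim now gives (R5).

In the proof of Lemma~\ref{lem:space}, a frame also lists the disjunctions in $X$,
which are declared discovered at the start of the encoding, and the members of
$Z$. We test (R5) last, one disjunction at a time, and abandon the candidate at
the first failure. So only the pending disjunction has to be recorded. Along the
stack, the sets $X$ are disjoint, the sets $Z$ are disjoint, and the pending
disjunctions are distinct. The additional data are thus $O(d)$ indices into sets
of size at most $2d$.
\end{proof}

\subsection{Examples}

\begin{example}
Let $P=(a\to b)\to a$, let $\alpha=P\to a$ be Peirce's formula, and let
$\Gamma=\emptyset$. In the call $\Refute(\emptyset,\alpha)$, consider
$X=\{\alpha,a\}$. Then $\ant(X)=\{P\}$, and the only condition not met within $X$
is (R3) for $P$. It is met because $\Refute(X,a\to b)$ succeeds with the set
$\{a\to b,b\}$. Hence $\nvdash\alpha$. Here $\mathcal G=\{a\to b\}$. The generated
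counter-model has a root labeled $\{P\}$ and one child labeled $\{P,a,\alpha\}$,
so it has $t(1)=2$ worlds.
\end{example}

\begin{example}
Consider $\alpha_0=((((a\to b)\to a)\to a)\to b)\to b$, with the notation of
Theorem~\ref{thm:lj}. On the leftmost branch, $\mathcal E$ makes one right
inference, an opening use of $H$, an opening use of $P$, and a closing use of $H$.
Each use costs two inferences, so the height is $7=h(5)$. Focusing $H$, $P$ and
$a$ gives an \lmt\ proof of height $10=|\alpha_0|-1$.
\end{example}

%======================================================================
\section{Conclusion}\label{sec:conclusion}
%======================================================================

Proof search and counter-model generation for \mil\ can be carried out together in
linear work space. The resulting cut-free proofs have optimal worst-case height as
a function of $n$, and the resulting counter-models have optimal worst-case size
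as a function of $m$. Three questions remain open.

\begin{itemize}
\item \textbf{Disjunction.} Proposition~\ref{prop:int} gives linear space when
$d=O(|\alpha|/\log|\alpha|)$. We do not know whether all of \ipl\ is decidable in
space $O(|\alpha|)$.
\item \textbf{Running time.} We have not tried to reduce the constant in the
exponent of $2^{O(|\alpha|)}$. How small can it be made within linear space?
\item \textbf{Counter-models and formula length.} The formulas that attain $t(m)$
are much longer than $4m$. The exact growth rate of smallest counter-models as a
function of $|\alpha|$ may therefore be lower than $3^{|\alpha|/12}$.
\end{itemize}

\end{document}
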